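# When Does Memorization Move the Bulk? A Sharp Output Threshold for Two-Layer Nonlinear μP Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauditi, Pehlevan and Bordelon observed that trained weight matrices keep their Marchenko–Pastur (MP) bulk on tasks with few outputs and lose it on tasks with many. We prove this dichotomy for two-layer nonlinear μP networks trained by gradient flow on the square loss, with width $N$, input dimension $D$ and sample size $P$ proportional. The activation is smooth, odd and monotone, and the labels are balanced and unrelated to the inputs. We also assume a well-conditioned kernel and a bound on the gain of the first layer; tanh with spherical inputs and $P\le D$ qualifies. The spectrum stays MP until any fixed small training loss is reached if and only if the number of outputs satisfies $C=o(N)$. For small $C/N$, the squared Wasserstein displacement of the spectrum is of order $\sqrt{C/N}$. The bulk is protected by growth of the readout: with the readout frozen, one output can already deform it. At any depth, for a scalar output, well-conditioned inputs and an odd activation close enough to the identity, we prove global convergence and show that the bulk survives for all time.

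## 1 Introduction

A trained weight matrix is often described as a random bulk together with a few learned outliers. Lauditi, Pehlevan and Bordelon [1] developed a dynamical mean-field theory of these outliers under the maximal update parameterization μP [2]. They also found where the description fails. The bulk survives on CIFAR-10 but is restructured on ImageNet and in language modeling, and they attribute the difference to the number of outputs $C$.

Their theory of the surviving bulk needs an update of bounded rank. For a nonlinear network trained on $P\asymp N$ samples, counting gives only the useless rank bound $P$, even when $C=1$. Their theory of the restructured bulk covers one gradient step in a linear network. So it remains to explain why $C$ should matter for a nonlinear network that actually fits its data.

**Why should few outputs protect the bulk?** Normalize the hidden matrix $W$ to have singular values of order one. If the readout keeps its initial size, fitting $P$ labels of unit norm requires $\|\Delta W\|_F^2\gtrsim P$, whatever $C$ is. This is large enough to move the whole spectrum. We show that when $C\ll N$ the readout first grows by a factor $(P/C)^{1/4}$, which lowers the cost to $\sqrt{PC}$.

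We prove the following. The first two statements are under assumptions (A1)–(A4) of Section 2.

- For small $C/N$, a two-layer network reaches any fixed small loss with $\|\Delta W\|_F^2\asymp\sqrt{PC}$. At least $C/2$ singular values grow to at least a constant times $(P/C)^{1/4}$ (Result 1).
- Up to that loss, the spectrum stays MP if and only if $C=o(N)$ (Result 2).
- In an explicit example with one output, freezing the readout makes training deform the bulk (Result 3).
- With $L$ hidden layers, one output, well-conditioned inputs and a nearly linear odd activation, training converges to zero loss. For unit-size labels and fixed richness, $\|\Delta W^\ell\|_F^2\lesssim P^{1/(L+1)}$ at all times (Result 4).

### 1.1 Related Works

**Weight Spectra at Linear Width.** The closest rigorous result is that of Wang et al. [3], who prove that the bulk of a two-layer network is unchanged by small-step training in NTK scaling. In that scaling the data are fitted with $\|\Delta W\|_F=O(1)$, whereas in μP the same estimate gives only $O(\sqrt N)$. Spikes after one or two large steps are analyzed in [4, 5]. Park et al. [6] study spectral transitions in a solvable linear model and after one nonlinear step. Demir and Dogan [7] describe teacher-induced spikes and variance inflation under SGD.

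**Readout Growth.** Montanari and Urbani [8] use dynamical mean-field theory to link overfitting to growth of the second layer. Shallow ReLU networks with one output and orthogonal or weakly correlated inputs are treated in [9, 10]. Here the number of outputs may be a fixed small fraction of the width. Our effective equations are those of a two-layer linear network, in the tradition of [11].

**Global Convergence at Depth.** Convergence on linearly independent inputs is known from suitably scaled or constructed initializations [12, 13]. Result 4 uses a path-length argument of that type, but starts from the Gaussian μP initialization and allows every layer to grow without bound as $P\to\infty$. Its AM–GM step across layers follows the lower bound on sharpness in [14].

## 2 Results

### 2.1 Model and Assumptions

The network is
$$f(x)=\frac1{\gamma N}\sum_{i=1}^N a_i\,\phi(w_i\cdot x)\in\mathbb R^C ,$$
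with independent $w_i\sim\mathcal N(0,I_D)$ and $a_i\sim\mathcal N(0,I_C)$ at initialization. Both layers follow the μP flow $\dot\theta=-\gamma^2N\nabla\mathcal L$ for $\mathcal L=\frac1{2P}\sum_\mu|f(x_\mu)-y_\mu|^2$. We measure time in units of $P$.

Let $W$ have rows $w_i/\sqrt N$, and let $A$, $X$, $Y$ have columns $a_i/\sqrt N$, $x_\mu$, $y_\mu$. Put
$$\Phi(W)=\phi(\sqrt N\,WX)/\sqrt N,\qquad Q(W)=\phi'(\sqrt N\,WX),\qquad R=\gamma Y-A\Phi .$$
With $\circ$ the entrywise product, training is the gradient flow of $\frac12\|R\|_F^2$:
$$\dot A=R\Phi^\top,\qquad \dot W=(Q\circ A^\top R)X^\top. \tag{1}$$

Let $Z$ be standard normal and $w\sim\mathcal N(0,I_D)$. Define
$$\lambda^2=\mathbb E\phi'(Z)^2,\qquad G=X^\top X,\qquad \kappa_{\mu\nu}=G_{\mu\nu}\,\mathbb E_w[\phi'(w\cdot x_\mu)\phi'(w\cdot x_\nu)].$$

- **(A1)** The richness $\gamma>0$ is fixed, and $D/N$ and $P/N$ lie in $[1/K,K]$.
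- **(A2)** $\phi$ is odd, nondecreasing, nonconstant and $C^2$, with $\phi'$ and $\phi''$ bounded.
- **(A3)** $Y$ is deterministic, has unit columns, and satisfies $YY^\top=(P/C)I$. Balanced one-hot labels are an example.
- **(A4)** $X$ has unit columns and is independent of the initialization. Its law is invariant under permutations and sign changes of the columns. For a constant $\beta<3\lambda$, with probability tending to one,
$$\kappa\succeq I/K\qquad\text{and}\qquad\|\phi'\|_\infty\|X\|\le\beta .$$

Uniformly random orthonormal inputs satisfy (A4) whenever $\|\phi'\|_\infty<3\lambda$. Independent spherical inputs with $P\le D$ satisfy it for $\phi=\tanh$. Indeed $\|X\|\le2+o(1)$, while $\cosh z\le e^{z^2/2}$ gives $\lambda^2\ge5^{-1/2}>4/9$. The Hermite expansion of $\phi'$ gives $\kappa\succeq cG^{\circ j}$ for some $j\ge3$, and $\|G^{\circ j}-I\|\to0$ by Gershgorin's theorem.

### 2.2 The Output Threshold

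The nonzero singular values of $\gamma Y$ all equal $\sigma=\gamma\sqrt{P/C}$.

> **Result 1: Spectral Cost of Fitting the Data.** Assume (A1)–(A4). There is $M=M(\phi,\gamma,K,\beta)$ with the following property. For every $\vartheta\in(0,1)$ there is $\chi>0$ such that, if $C\le\chi N$ and $N$ is large, then for a deterministic time $t_1\le M\sigma^{-1}\log\sigma$, with probability at least $1-\vartheta$:
>
> 1. $\mathcal L(t_1)\le\vartheta$.
> 2. $\|W(t)-W(0)\|_F^2\le M\sqrt{PC}$ for all $t\le t_1$.
> 3. $W(t_1)$ has at least $C/2$ singular values above $(P/C)^{1/4}/M$.
> 4. If also $C$ is bounded, $\inf\phi'>0$ and $G\succeq I/K$, then $\mathcal L(t)\to0$ and part 2 holds for all $t\ge0$.

By parts 2 and 3, the squared 2-Wasserstein distance between the singular value distributions of $W(t_1)$ and $W(0)$ is of order $\sqrt{C/N}$.

> **Result 2: The Bulk Survives Exactly When $C=o(N)$.** Assume (A1)–(A4) and that $D/N$ converges. Fix $\vartheta\in(0,1/4]$, and let $T$ be the first time at which $\mathcal L\le\vartheta$. The Lévy distance from the singular value distribution of $W(t)$ to the MP law of the initialization tends to zero in probability, uniformly over $t\le T$, if and only if $C/N\to0$.

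## 3 Readout Growth Protects the Bulk

**Effective Dynamics.** The proof compares (1) with a system for a readout amplitude $s(t)$ and a profile $b(t,k)$. Here $k$ runs over the eigenvalues of $\kappa$, and $\langle\cdot\rangle$ is the average over them:
$$r=\sigma-ksb,\qquad \dot b=sr,\qquad \dot s=\langle kbr\rangle. \tag{2}$$
The amplitude grows like $e^{\lambda\sigma t}$ until it reaches order $\sqrt\sigma$, and then the residual decays.

**Following an Unstable Trajectory.** The approximation starts with relative error $1/\sigma$. Errors grow at a rate of at most about $\beta\sigma$, so $\beta<3\lambda$ keeps them below the signal. A further difficulty is that a small Frobenius error, summed over $C$ outputs, can be large in operator norm. A quartic Lyapunov function handles this without worsening the rate (Lemma 5).

The next example shows that few outputs do not protect the bulk without readout growth.

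> **Result 3: A Frozen Readout.** Let $C=1$, $y_\mu=\pm1$, $X=I$, $N=D=P$, and $\phi(z)=z+\delta\sin z$ with $0<\delta\le1/2$. Fix a sufficiently small $\gamma>0$. If only $W$ is trained, the loss tends to zero but the singular value distribution of $W(\infty)$ does not converge to the initial MP law. If both layers are trained, it does.

## 4 Deep Networks With One Output

Now take $L$ hidden layers of width $N$, with
$$\Phi^0=X,\qquad H^{\ell+1}=W^\ell\Phi^\ell,\qquad \Phi^\ell=\phi(\sqrt N H^\ell)/\sqrt N\quad(\ell\ge1).$$
The output is $F=W^L\Phi^L$, where $W^L$ is a row vector. All entries are initially independent $\mathcal N(0,1/N)$. Training in μP is the gradient flow of $\frac12|\gamma y-F|^2$ in all the layers.

> **Result 4: Global Convergence and Outlier Size at Any Depth.** For every $L\ge1$ and $K$ there are $\delta,\sigma_0,M>0$ such that the following holds. Let $\phi$ be odd and $C^2$ with $|\phi'-1|\le\delta$. Let $P\le D\le KN$, and let $X$ be deterministic with singular values in $[1/K,K]$. Let $y\in\mathbb R^P$ be deterministic with $\sigma:=\gamma|y|\ge\sigma_0$. With probability tending to one as $N\to\infty$:
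>
> 1. The flow converges to zero loss along a path of length at most $M\sigma^{1/(L+1)}$.
> 2. Every layer ends with $M^{-1}\le\|W^\ell(\infty)\|/\sigma^{1/(L+1)}\le M$.

The constant $\delta$ does not depend on $N$. Take labels of unit size, fixed $\gamma$ and $P\asymp D\asymp N$. Then $\sup_t\|\Delta W^\ell\|_F^2\lesssim N^{1/(L+1)}$. Every hidden matrix therefore keeps its MP bulk for all time, while its top singular value grows to order $N^{1/(2L+2)}$.

## 5 Discussion

In the two-layer model studied here, the threshold proposed in [1] is correct: an extensive number of outputs is necessary and sufficient for training to move the spectrum. It does not come from a rank bound. With few outputs, the labels act coherently on each row of the readout, so the readout grows before the hidden weights have moved far.

**Limitations.** The sharp threshold is proved only for one hidden layer and for labels unrelated to the inputs. We do not know whether $\beta<3\lambda$ is necessary. When $C$ grows, we follow training to any fixed loss but not to infinite time. The deep result needs one output and a weak nonlinearity, and we prove no converse for it. Finite step sizes, Adam, and the convolutional and transformer models of [1] are not covered.

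## A Conventions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_4$ for the entrywise $\ell^4$ norm. A subscript $0$ on a matrix denotes its initial value. In Appendices B–D, the constants $c$, $K_1$ and those in $\lesssim$ depend only on $\phi,\gamma,K,\beta$, and may change from line to line. We use three standard facts.

**(F1)** Ordered singular values satisfy $\sum_j(s_j(S)-s_j(S'))^2\le\|S-S'\|_F^2$ [15].

**(F2)** If $V$ is a $C^1$ vector-valued function of a standard Gaussian vector, then $\mathbb E|V-\mathbb EV|^q\lesssim\mathbb E\|\nabla V\|_F^q$ for $q=2,4$ [16]. If $V$ is odd, its mean vanishes.

**(F3)** Let $v\in\mathbb R^m$, with $m\lesssim N$, be an odd $l$-Lipschitz function of a standard Gaussian vector. The matrix whose rows are $N$ independent copies of $v/\sqrt N$ has norm $\lesssim l$ with probability at least $1-2e^{-N}$. This follows from Gaussian concentration and the bound for subgaussian rows in [17].

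Put $\varepsilon=\sqrt{C/P}=\gamma/\sigma$ and $\hat Y=\varepsilon Y$. Then $\hat Y\hat Y^\top=I$, the columns $\hat y_\mu$ have norm $\varepsilon$, and $P\varepsilon^4=C\varepsilon^2\asymp C^2/N$. In Appendices C and D, $\sigma$ is large.

Condition on the orbit of $X$ under signed permutations, and assume the bounds in (A4). Then $X=X^\circ\Pi$ with $X^\circ$ fixed and $\Pi$ a uniform signed permutation. Let $\kappa^\phi=\mathbb E_w[\phi(X^\top w)\phi(X^\top w)^\top]$. Since $\phi$ is odd, the matrices $G$, $\kappa$ and $\kappa^\phi$ are conjugated by $\Pi$. They have bounded norm, and the spectrum of $\kappa$ lies in $[1/K,\beta^2]$ with mean $\lambda^2$.

## B Averaging Over Labels and Gates

**Lemma 1.** Let $S=\Pi^\top S^\circ\Pi$ with $S^\circ$ fixed and $\|S^\circ\|\le1$. Then
$$\mathbb E\big\|\hat YS\hat Y^\top-\tfrac1P(\operatorname{Tr}S)I\big\|_F^2\lesssim C\varepsilon^2,\qquad \mathbb E\sum_\mu|\hat YSe_\mu|^4\lesssim C\varepsilon^2 .$$

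*Proof.* Averaging over signs, the off-diagonal part $\sum_{\mu\ne\nu}S_{\mu\nu}\hat y_\mu\hat y_\nu^\top$ has second moment at most $2\varepsilon^4\|S\|_F^2\le2P\varepsilon^4$.

The remainder is $\sum_\mu(S_{\mu\mu}-\operatorname{Tr}S/P)\hat y_\mu\hat y_\mu^\top$. Its coefficients are exchangeable and sum to zero, so distinct ones have nonpositive covariance. The matrices $\hat y_\mu\hat y_\mu^\top$ have nonnegative inner products. Its second moment is therefore at most $P\varepsilon^4$.

Finally, Khintchine's inequality over the signs bounds the mean of $|\hat YSe_\mu|^4$ by $3(\varepsilon^2\sum_\nu S_{\nu\mu}^2)^2\le3\varepsilon^4$. ∎

For a matrix $\Xi$ with $P$ columns, set $m(\Xi)=\sum_\mu(|\Xi e_\mu|^4+|\Xi Ge_\mu|^4)$. Let $c_\phi=\mathbb E\phi'(Z)>0$.

**Lemma 2.** Fix $X$. Let $u,u'\in\mathbb R^C$ be odd $C^1$ functions of $(w,a)$ with bounded Lipschitz constants. Let $U,U'$ have rows $u(w_i,a_i)/\sqrt N$ and $u'(w_i,a_i)/\sqrt N$, evaluated at initialization. For deterministic $\Xi,\Xi'\in\mathbb R^{C\times P}$ with $\|\Xi\|\le1$, put $\bar m=m(\Xi)+C\varepsilon^2$ and
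$$E=Q_0\circ\big((Q_0\circ U\Xi)G\big)-U\Xi\kappa .$$
Then:

(a) $N\,\mathbb E\|U\Xi\|_4^4+N\,\mathbb E\|(Q_0\circ U\Xi)G\|_4^4\lesssim\bar m$.

(b) $\mathbb E\|E\,\Xi'^\top\|_F^2\lesssim\sqrt{\bar m\,m(\Xi')}$.

(c) $\mathbb E\|U'^\top E\|_F^2\lesssim\sqrt{C\bar m}$. The same holds with $(Q_0-c_\phi)\circ U\Xi$ in place of $E$.

(d) $E=E^\flat+E^\sharp$ with $\|E^\flat\|\le2$ and $\mathbb E\|E^\sharp\|_F^2\lesssim\bar m$.

*Proof.* For one neuron, write $z=X^\top w$ and $\mathsf Q=\operatorname{diag}\phi'(z)$, and set
$$p=\Xi^\top u,\qquad \zeta=G\mathsf Qp,\qquad n=(\mathsf QG\mathsf Q-\kappa)p,\qquad v_\mu=\Xi\mathsf QGe_\mu .$$
The rows of $E$ are independent copies of $n/\sqrt N$.

(a) By (F2), $\mathbb Ep_\mu^4\lesssim|\Xi e_\mu|^4$. The vector $v_\mu$ has mean $c_\phi\Xi Ge_\mu$, and $\|\nabla v_\mu\|_F^2\lesssim\sum_\nu G_{\mu\nu}^2|\Xi e_\nu|^2$. The function $\zeta_\mu=v_\mu\cdot u$ is odd, and $|\nabla\zeta_\mu|^2\lesssim|v_\mu|^2+\sum_\nu G_{\mu\nu}^2p_\nu^2$. The row and column sums of $G\circ G$ are bounded. So (F2) and Jensen's inequality give
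$$\mathbb E\sum_\mu\big(p_\mu^4+|v_\mu|^4+\zeta_\mu^4\big)\lesssim m(\Xi). \tag{3}$$

(b) Here $\Xi'$ may have any number of rows. Write $\Xi'n=Su$ with $S=\Xi'(\mathsf QG\mathsf Q-\kappa)\Xi^\top$. This matrix has mean zero, and with $v'_\mu=\Xi'\mathsf QGe_\mu$,
$$\partial_{z_\mu}S=\phi''(z_\mu)\big[(\Xi'e_\mu)v_\mu^\top+v'_\mu(\Xi e_\mu)^\top\big].$$
By (F2), (3) and Cauchy–Schwarz, $\mathbb E\|S\|_F^2\lesssim\sqrt{m(\Xi)m(\Xi')}$. The vector $Su$ is odd, and
$$\|\nabla(Su)\|_F^2\lesssim\|S\|_F^2+\sum_\mu\big(|\Xi'e_\mu|^2\zeta_\mu^2+|v'_\mu|^2p_\mu^2\big).$$
A second use of (F2) proves (b).

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\mathbb E\,nn^\top$. A matrix $\Xi'$ with $j$ orthonormal rows has $m(\Xi')\lesssim j$. Hence
$$\nu_1+\dots+\nu_j\lesssim\sqrt{j\bar m}. \tag{4}$$

(c) The total variance of $U'^\top E$ is at most $\mathbb E|u'|^2|n|^2/N\lesssim C^2/N$. Its mean $\mathbb E[u'n^\top]$ has rank at most $C$. Let the rows of $\Xi'$ be an orthonormal basis of the row space of this mean. Since $\|\operatorname{Cov}u'\|\lesssim1$,
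$$\|\mathbb E[u'n^\top]\|_F^2=\|\mathbb E[u'(\Xi'n)^\top]\|_F^2\lesssim\mathbb E|\Xi'n|^2\lesssim\sqrt{C\bar m}.$$
For the second claim, repeat (b) and this argument with $\mathsf Q-c_\phi I$ in place of $\mathsf QG\mathsf Q-\kappa$. The derivative is then $\partial_{z_\mu}S=\phi''(z_\mu)(\Xi'e_\mu)(\Xi e_\mu)^\top$.

(d) Obtain $E^\flat$ by truncating the singular values $s_j$ of $E$ at 2. Then
$$\|E^\sharp\|_F^2=\sum_j(s_j-2)_+^2\le\sum_j(s_j^2-\nu_j)^2+2\Sigma,\qquad\Sigma:=\sum_{\nu_j>1}\nu_j .$$
By (F1) applied to $E^\top E$ and its mean, the first sum has expectation at most $\mathbb E|n|^4/N\lesssim C\varepsilon^2$. The sum $\Sigma$ has at most $\Sigma$ terms, so (4) gives $\Sigma\lesssim\sqrt{\Sigma\bar m}$. Thus $\Sigma\lesssim\bar m$. ∎

We apply Lemma 2 with $\Xi=\hat Yh(\kappa)$ and $|h|\le1$. Lemma 1 then gives $\mathbb E_\Pi\bar m\lesssim C\varepsilon^2$.

## C An Approximate Solution

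### C.1 The Scalar System

Let $q=\frac14(1+\mathbb E\phi(Z)^2/\lambda^2)$. Start (2) from $s(0)=\sqrt q$ and $b(0,k)=b_0:=\sqrt q/\lambda$. The solution does not depend on $\Pi$. Put
$$t_*=\frac{\log\sigma}{2\lambda\sigma},\qquad \bar s(t)=\min(e^{\lambda\sigma t},\sqrt\sigma).$$

**Lemma 3.** For all $t$ and $k$ we have $s\asymp\bar s$ and $0<b\lesssim\bar s$. For $t=t_*+\tau/\sigma$ with $\tau\ge1$, we have $b\gtrsim\sqrt\sigma$ and $\langle r^2\rangle\lesssim\sigma^2e^{-c\tau}$.

*Proof.* The identity $s^2=\langle kb^2\rangle$ holds initially and is conserved. Together with $\dot b=\sigma s-ks^2b$, it keeps $s$ and $b$ positive. Put $g=\langle kb\rangle$, so that $g\le\lambda s$ by Cauchy–Schwarz. From (2),
$$\dot s\le\lambda\sigma s-s^3/K,\qquad \tfrac{d}{dt}(\lambda s+g)\ge(\lambda\sigma-\beta^2s^2)(\lambda s+g).$$
The first inequality gives $s\lesssim\bar s$, and hence $\int_0^{t_*}s^2\,dt\lesssim1$. Since $\lambda s\le\lambda s+g\le2\lambda s$, the second gives $s\gtrsim\bar s$ up to $t_*$. It also keeps $s\gtrsim\sqrt\sigma$ afterwards.

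The bounds on $b$ follow from its linear equation. Finally, $\frac{d}{dt}\frac12\langle r^2\rangle=-\dot s^2-s^2\langle kr^2\rangle$. ∎

### C.2 Lifting to the Network

Define $U_\pm=\frac12(A_0^\top\pm\lambda^{-1}\Phi_0\hat Y^\top)$ and $U=U_+/\sqrt q$. These have the form required in Lemma 2. Let $\mathcal E$ be the event that $U_\pm$, $\Phi_0$ and $W_0$ have norm $\lesssim1$. By (F3), its probability tends to one.

In matrix products, $b$ and $r$ stand for $b(t,\kappa)$ and $r(t,\kappa)$. Set
$$\begin{aligned}
\bar A^\top&=sU+e^{-\lambda\sigma t}U_-,\\
B&=U\hat Y(b-b_0)+\lambda^{-1}(1-e^{-\lambda\sigma t})U_-\hat Y,\\
\bar W&=W_0+(Q_0\circ B)X^\top .
\end{aligned}$$
At $t=0$ these give $\bar A=A_0$ and $\bar W=W_0$.

Apply Lemma 2(d) to each of the two terms of $B$, after rescaling. This gives
$$Q_0\circ((Q_0\circ B)G)=B\kappa+E^\flat+E^\sharp,\qquad\|E^\flat\|\lesssim\bar s .$$
Define $\bar\Phi=\Phi_0+B\kappa+E^\flat$, $\bar R=\sigma\hat Y-\bar A\bar\Phi$ and $\bar Q=Q(\bar W)$. On $\mathcal E$,
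$$\|\bar A\|+\|\bar\Phi\|\lesssim\bar s,\qquad\|\bar R\|\le\sigma+K_1\bar s^2 . \tag{5}$$
The defect of this approximation is
$$\begin{aligned}\mathsf e(t)={}&\|\dot{\bar A}-\bar R\bar\Phi^\top\|_F+\|\dot B-\bar A^\top\bar R\|_F+\sigma\|\Phi(\bar W)-\bar\Phi\|_F\\&+\|(\bar Q-Q_0)\circ\dot B\|_F+\sqrt N\,\|\dot B\|_4^2/\sigma .\end{aligned}$$

Write $S=\mathcal O(x)$ if $\mathbb E[\|S\|_F^2\mathbf 1_{\mathcal E}]\lesssim Cx^2$. A matrix of rank $\lesssim C$ whose norm is $\lesssim x$ on $\mathcal E$ is $\mathcal O(x)$.

**Lemma 4.** For each $t$, we have $\mathsf e=\mathcal O(\bar s^2)$ and $\bar R=\hat Yr+\mathcal O(\bar s)$.

*Proof.* By Lemma 3, $|r|\lesssim\sigma$ and $|\sigma-r|\lesssim\bar s^2$. Also $\bar s^2\varepsilon\le\gamma$.

*The last three terms of $\mathsf e$.* We have $\dot B=sU\hat Yr+\sigma e^{-\lambda\sigma t}U_-\hat Y$. Put $\Delta=(\bar W-W_0)X=(Q_0\circ B)G$. Lemma 2(a) gives
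$$N\,\mathbb E\|\Delta\|_4^4\lesssim\bar s^4C\varepsilon^2,\qquad N\,\mathbb E\|\dot B\|_4^4\lesssim\sigma^4\bar s^4C\varepsilon^2 .$$
Since $\phi''$ is bounded,
$$\|\Phi(\bar W)-\bar\Phi\|_F\lesssim\|E^\sharp\|_F+\sqrt N\|\Delta\|_4^2,\qquad\|(\bar Q-Q_0)\circ\dot B\|_F\lesssim\sqrt N\|\Delta\|_4\|\dot B\|_4 .$$
As $E^\sharp=\mathcal O(\bar s\varepsilon)$, all three terms are $\mathcal O(\bar s^2)$.

*The residual.* Given $X$, the mean of $U_+^\top U_+$ is $\frac14(I+\lambda^{-2}\hat Y\kappa^\phi\hat Y^\top)$, and its total variance is $\lesssim C^2/N$. So $U^\top U=I+\mathcal O(\varepsilon)$ by Lemma 1. Lemma 2(c,d) gives $U^\top E^\flat=\mathcal O(\bar s\sqrt\varepsilon)=\mathcal O(1)$. Therefore
$$\bar A\bar\Phi=sU^\top B\kappa+\mathcal O(\bar s)=s\hat Yb\kappa+\mathcal O(\bar s),$$
which is the claim about $\bar R$. It follows that
$$\dot B-\bar A^\top\bar R=e^{-\lambda\sigma t}U_-\hat Y(\sigma-r)+\mathcal O(\bar s^2)=\mathcal O(\bar s^2).$$

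*The readout equation.* We have $\bar\Phi\bar R^\top=\bar\Phi r\hat Y^\top+\mathcal O(\bar s^2)$. Use Lemma 1, Lemma 2(b,d) and $|\langle kr\rangle-\sigma\lambda^2|\lesssim\bar s^2$ to obtain
$$\begin{aligned}
\Phi_0r\hat Y^\top&=\sigma\lambda(U_+-U_-)+\mathcal O(\bar s^2),\\
B\kappa r\hat Y^\top&=\dot sU-\sigma\lambda U_++\sigma\lambda(1-e^{-\lambda\sigma t})U_-+\mathcal O(\bar s^2),\\
E^\flat r\hat Y^\top&=\mathcal O(\bar s).
\end{aligned}$$
The sum is $\dot{\bar A}^\top+\mathcal O(\bar s^2)$. ∎

## D Stability and Proof of Result 1

Fix $\tau_0\ge1$ and set $t_1=t_*+\tau_0/\sigma$. Take $\sigma$ large enough that $\tau_0\le\log\sigma$. Fix $\beta'$ with $\max(\beta,2\lambda)<\beta'<3\lambda$. Put
$$\delta A=A-\bar A,\qquad\delta W=W-\bar W,\qquad d^2=\|\delta A\|_F^2+\|\delta W\|_F^2,$$
$$\Lambda=\sqrt{\sigma\log\sigma},\qquad J=\bar s\Lambda,\qquad\tilde{\mathsf e}=\mathsf e\log\sigma .$$

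**Lemma 5.** Let $\omega=2\beta/(\sigma+J)$ and $V=\frac12d^2+\frac\omega4\|\delta A\,\delta A^\top\|_F^2$. On $\mathcal E$, for almost every $t\le t_1$,
$$\dot V\le(2\beta'\sigma+K_1J)V+K_1\tilde{\mathsf e}^2/\sigma .$$

*Proof.* Let $F=A\Phi$. Since $R+F=\sigma\hat Y$, equation (1) gives
$$\tfrac d{dt}AA^\top=RF^\top+FR^\top=\sigma^2I-RR^\top-FF^\top\preceq\sigma^2I. \tag{6}$$
Hence $\|\delta A\|\lesssim\Lambda$ up to time $t_1$.

Put $\delta\Phi=\Phi(W)-\bar\Phi$ and $\delta R=R-\bar R$. Then $\|\delta\Phi\|_F\le\beta\|\delta W\|_F+\mathsf e/\sigma$, and
$$\delta A\,\delta\Phi=\bar R-R-\bar A\,\delta\Phi-\delta A\,\bar\Phi. \tag{7}$$
In particular $\|\delta R\|_F\lesssim\Lambda(d+\mathsf e/\sigma)$. Up to errors of Frobenius norm $\lesssim\mathsf e$,
$$\tfrac d{dt}\delta A=R\,\delta\Phi^\top+\delta R\,\bar\Phi^\top,$$
$$\tfrac d{dt}\delta W=\big[Q\circ(\delta A^\top R+\bar A^\top\delta R)+(Q-\bar Q)\circ\dot B\big]X^\top .$$
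The entries of $Q-\bar Q$ are bounded, and $\|Q-\bar Q\|_F\lesssim\sqrt N\,d$. So
$$\|(Q-\bar Q)\circ\dot B\|_F\lesssim(\sqrt N\,d)^{1/2}\|\dot B\|_4\le(\sigma d\,\mathsf e)^{1/2}.$$
Let $\xi=\|\delta A^\top R\|_F$ and fix a small $\eta>0$. These bounds give
$$\tfrac12\tfrac d{dt}d^2\le\xi\big(2\beta\|\delta W\|_F+\mathsf e/\sigma\big)+\eta\sigma d^2+K_1(Jd^2+\tilde{\mathsf e}d). \tag{8}$$

We have no useful bound on $\|R\|$, so $\xi$ must be controlled by the quartic term. Differentiating it,
$$\tfrac14\tfrac d{dt}\|\delta A\,\delta A^\top\|_F^2\le\langle\delta A^\top\delta A\,\delta\Phi,\ \delta A^\top R\rangle+\langle\delta A^\top\delta A\,\bar\Phi,\ \delta A^\top\delta R\rangle+K_1\Lambda^2d\,\mathsf e .$$
Substitute (7) in the first inner product. In the second, use $\|\delta A^\top\delta R\|_F\le\xi+\|\bar R\|d$. With (5) and $\bar s^2\le J\le\sigma\sqrt{\log\sigma}$, this gives
$$\tfrac14\tfrac d{dt}\|\delta A\,\delta A^\top\|_F^2\le-\xi^2+\xi\big(\sigma\|\delta A\|_F+K_1(Jd+\tilde{\mathsf e})\big)+K_1\sigma(Jd^2+\tilde{\mathsf e}d). \tag{9}$$

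The weight $\omega$ is nonincreasing. Adding $\omega$ times (9) to (8),
$$\dot V\le\omega\Big[-\xi^2+\xi\big(\sqrt2\,\sigma d+K_1(Jd+\tilde{\mathsf e})\big)\Big]+\eta\sigma d^2+K_1(Jd^2+\tilde{\mathsf e}d).$$
Maximize over $\xi$, and note that $\frac\omega4(\sqrt2\sigma+K_1J)^2\le\beta\sigma+K_1J$ after enlarging $K_1$ on the right. For small $\eta$, Young's inequality yields
$$\dot V\le(\beta'\sigma+K_1J)d^2+K_1\tilde{\mathsf e}^2/\sigma .$$
Since $d^2\le2V$, the lemma follows. ∎

**Proof of Result 1.** We choose $\tau_0$ first, depending on $\vartheta$. We then take $\chi$ small, so that $\sigma$ is large.

We have $V(0)=0$ and $\int_0^{t_1}J\,dt\lesssim\tau_0\sqrt{\log\sigma}$. By Grönwall's inequality, as $\sigma\to\infty$,
$$\sup_{t\le t_1}V\le\sigma^{o(1)}\int_0^{t_1}e^{2\beta'\sigma(t_1-t)}\,\frac{\mathsf e(t)^2}{\sigma}\,dt .$$
Use Lemma 4, $\bar s^4\le e^{4\lambda\sigma t}$ and $\beta'>2\lambda$. The expectation of the right side on $\mathcal E$ is at most $C\sigma^{\beta'/\lambda-2+o(1)}$. Since $\beta'<3\lambda$, Markov's inequality gives
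$$\sup_{t\le t_1}d^2\le C\sigma^{1-c} \tag{10}$$
with probability tending to one as $\sigma,N\to\infty$.

*Part 1.* At time $t_1$,
$$\|R\|_F\le\|\hat Yr\|_F+\|\bar R-\hat Yr\|_F+K_1\Lambda(d+\mathsf e/\sigma).$$
The last two terms are $o(\sigma\sqrt C)$ in probability, by Lemma 4 and (10). Also $\mathbb E\|\hat Yr\|_F^2=C\langle r^2\rangle\lesssim C\sigma^2e^{-c\tau_0}$. Since $\mathcal L=\|R\|_F^2/(2C\sigma^2)$, a large $\tau_0$ gives the claim.

*Part 2.* On $\mathcal E$ we have $\|\bar W-W_0\|_F^2\lesssim\|B\|_F^2\lesssim C\sigma=\gamma\sqrt{PC}$. Combine this with (10).

*Part 3.* By the second claim of Lemma 2(c), at time $t_1$,
$$U^\top W=c_\phi\hat YbX^\top+\mathcal O(1)+U^\top\delta W .$$
By Lemma 1, $\hat YbGb\hat Y^\top=\nu I+\mathcal O(\sigma\varepsilon)$ with $\nu=\operatorname{Tr}(b^2G)/P$. Lemma 3 and $\operatorname{Tr}G=P$ give $\nu\gtrsim\sigma$. By (F1) and (10),
$$\sum_{j\le C}\big(s_j(U^\top W)-c_\phi\sqrt\nu\big)^2=o(C\sigma)$$
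in probability. So at least $C/2$ singular values of $U^\top W$ exceed $c_\phi\sqrt\nu/2$. The claim follows because $\|U\|\lesssim1$.

*Part 4.* For bounded $C$, (10) and $U^\top U=I+\mathcal O(\varepsilon)$ give $s_{\min}(A(t_1))\ge2c\sqrt\sigma$. While $s_{\min}(A)\ge c\sqrt\sigma$, the extra hypotheses give $\|\dot W\|_F\gtrsim\sqrt\sigma\|R\|_F$. During that period the loss decays exponentially, and the path has length $\lesssim\|R(t_1)\|_F/\sqrt\sigma$. By part 1 with $\tau_0$ large enough, this length is less than $c\sqrt\sigma$. So the bound on $s_{\min}(A)$ never fails. ∎

## E Proofs of Results 2 and 3

**Proof of Result 2.** Suppose $C/N\to0$. Apply Result 1 with any $\vartheta'\le\vartheta$. With probability at least $1-\vartheta'$ we have $T\le t_1$, and so $\sup_{t\le T}\|W-W_0\|_F^2=o(N)$. Convergence follows from (F1) and the MP theorem.

Conversely, suppose $C\ge\chi N$ along a subsequence, so that $\sigma$ is bounded. Constants may now depend on $\chi$, and all bounds hold with probability tending to one. With $H_0=W_0X$, set
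$$I(t)=\langle W_0,\dot W\rangle=\langle H_0\circ Q,\ A^\top R\rangle .$$
Given $W_0$, the variable $I(0)$ has mean $-\frac CN\langle H_0\circ Q_0,\Phi_0\rangle$ and variance $O(1)$. The law of large numbers over neurons then gives
$$I(0)=-\tfrac{CP}{N}\,\mathbb E[Z\phi(Z)\phi'(Z)]+o(N)\le-cN .$$

For $t\le1$, (6) gives $\|A\|\lesssim1$. Hence $\|A^\top R\|_F\lesssim\sqrt N$ and $\|W-W_0\|_F\lesssim t\sqrt N$. The energy identity of the gradient flow gives $\|A-A_0\|_F^2\lesssim tN$. Since $\|\Phi_0\|+\|R_0\|\lesssim1$,
$$\|R-R_0\|_F+\|A^\top R-A_0^\top R_0\|_F\lesssim\sqrt{tN}.$$
Also $\|H_0\circ(Q-Q_0)\|_F\le\|H_0\|_4\|Q-Q_0\|_4\lesssim\sqrt{tN}$. Thus $|I(t)-I(0)|\lesssim\sqrt t\,N$.

For a small fixed $t_0$, it follows that
$$\|W(t_0)\|_F^2=\|W_0\|_F^2+2\int_0^{t_0}I\,dt+\|W(t_0)-W_0\|_F^2\le\|W_0\|_F^2-ct_0N .$$
Moreover $t_0<T$, because $\mathcal L(0)\ge\frac12-o(1)$ and $\mathcal L(0)-\mathcal L(t_0)\lesssim\sqrt{t_0}$. The second moment is lower semicontinuous under weak convergence, so the spectrum at time $t_0$ stays away from the MP law. ∎

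**Proof of Result 3.** Suppose both layers are trained. Replacing $X=I$ by a uniform signed permutation does not change the law of the singular values. Result 1(4) then applies, since $\|\phi'\|_\infty\le3/2$ and $\lambda\ge1$.

Now freeze the readout. By oddness we may take all $y_\mu=1$. Let $\Psi(z,x)$ solve $\partial_x\Psi=\phi'(\Psi)$ with $\Psi(z,0)=z$. Writing $z_{i\mu}=\sqrt N\,W_{i\mu}(0)$, the flow is
$$\sqrt N\,W_{i\mu}(t)=\Psi(z_{i\mu},a_i\tau_\mu),\qquad\dot\tau_\mu=\gamma-g_\mu(\tau_\mu),\qquad g_\mu(\tau)=\tfrac1N\sum_ia_i\phi(\Psi(z_{i\mu},a_i\tau)).$$
Since $g_\mu'\ge(1-\delta)^2|a|^2/N$, each $\tau_\mu$ converges to the root of $g_\mu=\gamma$, and the loss tends to zero.

Let $\tau_*\asymp\gamma$ solve $\mathbb Eg_\mu(\tau_*)=\gamma$. Since $\mathbb E|g_\mu(\tau_*)-\gamma|^2\lesssim1/N$, the matrix $W(\infty)$ is within Frobenius distance $O(1)$, in probability, of the matrix with entries $\Psi(z_{i\mu},a_i\tau_*)/\sqrt N$.

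Given $a$, the mean of the latter matrix has rank at most one, so subtracting it does not affect limiting spectra. The centered matrix has spectral second moment tending to
$$\mathbb E_a\operatorname{Var}_Z\Psi(Z,a\tau_*)=1+\tau_*^2\big(\operatorname{Var}\phi'(Z)+\mathbb E[Z\phi'(Z)\phi''(Z)]\big)+O(\tau_*^3).$$
The bracket is at most $\delta^2-\delta e^{-1/2}<0$. For small $\gamma$ the second moment is below the MP value 1, and lower semicontinuity again rules out convergence. ∎

## F Proof of Result 4

Here the implied constants depend only on $L$ and $K$, and $\delta\le1/2$. Let $\rho(t)$ be one plus the length of the path up to time $t$.

### F.1 Comparison With the Linear Network

Let $F_{\rm lin}$ be the output with the same weights and $\phi(z)=z$. Put $g^\ell=(W^L\cdots W^\ell)^\top$ and $g^{L+1}=1$.

Apply (F3) one layer at a time, conditionally on the earlier layers. With probability tending to one,
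$$\|W^\ell_0\|+\|\Phi^\ell_0\|\lesssim1,\qquad\|\Phi^\ell_0-H^\ell_0\|\lesssim\delta .$$
Gaussian concentration also gives $|g^1(0)|\ge\frac12$ and $|\langle y,F_0\rangle|\le N^{-1/4}|y|$. The rest of the proof is deterministic.

We have $\|W^\ell\|\lesssim\rho$, and by induction $\|H^\ell-H^\ell_0\|_F\lesssim\rho^\ell$. Since $\phi(z)-z$ is $\delta$-Lipschitz, $\|\Phi^\ell-H^\ell\|\lesssim\delta\rho^\ell$. Therefore
$$\|\Phi^\ell-W^{\ell-1}\cdots W^0X\|\lesssim\delta\rho^\ell .$$

For a unit vector $n\in\mathbb R^P$, the gradient of $\langle n,F\rangle$ in $W^\ell$ is $\Gamma^{\ell+1}\Phi^{\ell\top}$, where
$$\Gamma^{L+1}=n^\top,\qquad\Gamma^\ell=\phi'(\sqrt NH^\ell)\circ(W^{\ell\top}\Gamma^{\ell+1}).$$
Backward induction gives $\|\Gamma^\ell-g^\ell n^\top\|_F\lesssim\delta\rho^{L+1-\ell}$. Consequently
$$|F|\lesssim\rho^{L+1},\qquad|F-F_{\rm lin}|\lesssim\delta\rho^{L+1},\qquad|\nabla\langle n,F-F_{\rm lin}\rangle|\lesssim\delta\rho^L. \tag{11}$$

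Let $h^\ell=W^{\ell-1}\cdots W^0Xn$, with $h^0=Xn$. Then
$$|\nabla\langle n,F_{\rm lin}\rangle|^2=\sum_{\ell=0}^L|g^{\ell+1}|^2|h^\ell|^2,\qquad g^\ell\cdot h^\ell=\langle n,F_{\rm lin}\rangle .$$
Apply AM–GM to this sum, or keep only its first term. With $v=|\nabla\langle n,F\rangle|$, we obtain
$$v\ge c\max\big(|\langle n,F_{\rm lin}\rangle|^{L/(L+1)},\,|g^1|\big)-K_1\delta\rho^L,\qquad|g^1|\gtrsim|F_{\rm lin}|/\rho. \tag{12}$$

### F.2 Length of the Path

Let $r=\gamma y-F$ and $n=r/|r|$, and measure progress by $x=|r(0)|-|r(t)|$. Then $\dot x=v^2|r|$ and $d\rho/dx=1/v$.

*Leaving the initialization.* While $\rho-1$ is below a small constant, $|g^1|\ge1/4$. So $v\ge c$ by (12), provided $\delta$ is small. Thus $x$ reaches a constant $x_0>0$ with $\rho\le2$.

*Growth.* Suppose $x_0\le x\le\sigma/4$ and $\rho\le M_1x^{1/(L+1)}$. Expanding $|r(0)|^2=|r+F-F_0|^2$ gives
$$\langle n,F-F_0\rangle\ge x-\frac{|F-F_0|^2}{2|r|}.$$
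We also have $|r|\ge\sigma/2$, $|F_0|\lesssim1$ and $\big|n-y/|y|\big|\lesssim|F|/\sigma$. By (11), for a constant $K_2$ depending on $M_1$,
$$\langle n,F_{\rm lin}\rangle\ge x-K_2\,x\,(x/\sigma+1/\sigma+\delta)-N^{-1/4}.$$
This is at least $x/2$ for $x\le c_1\sigma$, once $c_1$, $\delta$ and $1/\sigma_0$ are small in terms of $M_1$ and $N$ is large.

Decreasing $\delta$ if necessary, (12) gives $v\ge c_2x^{L/(L+1)}$ with $c_2$ independent of $M_1$. Integrating,
$$\rho\le2+(L+1)\,x^{1/(L+1)}/c_2 .$$
Choose $M_1=4x_0^{-1/(L+1)}+2(L+1)/c_2$. This improves the assumed bound on $\rho$ by a factor of two, so by continuity that bound holds up to $x=c_1\sigma$.

*Fitting.* For $x\ge c_1\sigma$ we have $|F|\ge x-|F_0|\ge c_1\sigma/2$. Suppose $\rho\le M_2\sigma^{1/(L+1)}$, and take $\delta$ small in terms of $M_2$. Then (11) and (12) give $v\ge c_3\sigma/\rho$, with $c_3$ independent of $M_2$.

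Hence $d\log\rho/dx\le1/(c_3\sigma)$. Since $x\le2\sigma$,
$$\rho\le M_1e^{2/c_3}\sigma^{1/(L+1)} .$$
Taking $M_2=2M_1e^{2/c_3}$ closes this continuity argument too. So $v$ stays bounded below, $r\to0$ exponentially, and the path has the stated length. This proves part 1.

At the limit, (11) gives $\sigma/2\le|F_{\rm lin}|\le K\prod_{\ell=0}^L\|W^\ell\|$. Each factor is at most a constant times $\sigma^{1/(L+1)}$, so each is also at least a constant times $\sigma^{1/(L+1)}$. This proves part 2. ∎
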